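# Linear Regression for Truncated Astronomical Data with Measurement Errors and Intrinsic Scatter

Claude

*Autonomous unpublished manuscript*

## Abstract

A method is proposed for estimating the slope of a linear relation from a sample that has measurement errors and intrinsic scatter, and that is complete only above a limit in the response. It extends the BCES estimator of Akritas & Bershady. No parametric form is assumed for the population, the scatter or the covariate error, and the error bars may depend on the true values in any way. We do assume that the scatter is independent of the covariate. The response error must either be part of that scatter or be normal, in which case it may be linearly correlated with the covariate error. The method writes BCES as a sum over pairs of objects and keeps the pairs whose summed response is large.

Under moment and nondegeneracy conditions, the slope is identified whenever the bright tail of the response is lighter than every exponential. We also determine how accurately it can be estimated from $n$ objects when there is no separate response error. Suppose that the true values and the error moments are bounded and that the covariate density is bounded below. Suppose also that a fixed fraction of the population lies at least $d$ above the limit, and none of it more than $L$ above. If $(k-1)d<L<kd$ for an integer $k\ge2$, the minimax rate is exactly $n^{-1/k}$, and our estimator attains it. With truncation alone, or measurement error alone, the rate is $n^{-1/2}$. For tails bounded by a multiple of $\exp(-y^p)$, $p>1$, the error is at most $\exp\{-(d-o(1))(\log n)^{1-1/p}\}$ under similar conditions, and the constant $d$ cannot in general be increased.

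## 1. Introduction

Scaling relations in astronomy are usually fitted to data with three defects. The measurements have errors whose size varies from object to object, the true values scatter about the line, and faint objects are missing. The Tully-Fisher relation in a magnitude-limited cluster sample is one example, and the X-ray scaling relations of galaxy clusters are another. The third defect, truncation, removes objects below the line more often than objects above it. The resulting error in the slope is often called Malmquist bias.

Akritas & Bershady (1996, hereafter AB) dealt with the first two defects. Their BCES estimator needs no model for the population, uses only the variances and covariances of the errors, and remains valid when these depend on the true values. Chen, Gu & Kwon (2025) show that a correction of this type cannot be improved without further assumptions. AB point out, however, that BCES gives no protection against truncation (see also Andreon & Hurn 2013).

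The astronomical methods that treat all three defects specify distributions for the errors and the scatter, and usually for the undetected population (Willick 1994; Kelly 2007; Sereno 2016; Mantz 2019). Fitting the inverse relation (Schechter 1980) avoids the bias under a different model, in which the scatter is independent of the response. Distribution-free methods for truncated regression begin with Bhattacharya, Chernoff & Yang (1983), and were developed by Bickel & Ritov (1991) and Honoré & Powell (1994). They require an exactly measured covariate, as does the recent work of Kouridakis et al. (2026). The general corrections of Evdokimov & Zeleneev (2024) are designed for errors that are small relative to the spread of the covariate. We know of no consistent method for a truncated sample from an unspecified population when only the variances of the covariate errors are given.

In this paper we give such a method and find the best accuracy that any method can guarantee. The idea is simple. Exchanging the residuals of two objects does not change the sum of their responses. BCES therefore remains valid when it is restricted to pairs with a large sum, and such pairs rarely contain an undetected object.

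Several ingredients have precedents. Exchanging residuals is the basis of the estimators of Bhattacharya et al. and of Honoré & Powell, but their rules for selecting pairs involve the true covariates. In Fourier form, our identity (5) is a relation between second derivatives of a log characteristic function, of the kind used for complete samples by Ben-Moshe (2021). The use of extreme observations to escape selection is known as identification at infinity (Chamberlain 1986; D'Haultfœuille & Maurel 2013). The deliberate addition of noise is familiar from Cook & Stefanski (1994).

Section 2 presents the model, the identification result and the estimator. Section 3 contains the main results, which are matching upper and lower bounds on the error. Section 4 treats three types of population, and Section 5 discusses the limits of the results. The proofs are in the Appendix.

## 2. Regression with Truncated Data

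### 2.1 A Statistical Model

An object in the population has true values $(X_1,X_2)$, measured values $(Y_1,Y_2)$, and a reported error covariance matrix $\mathbf V=(V_{kl})$. They satisfy

$$X_2=\beta X_1+e,\qquad Y_1=X_1+\epsilon_1,\qquad Y_2=X_2+\epsilon_2. \tag{1}$$

The intercept is included in the scatter $e$. Throughout, $X_1$, $e$, $V_{11}$ and $V_{22}$ have finite second moments, and we make two assumptions.

**(S)** The scatter $e$ is independent of $X_1$.

**(E)** Given $(X_1,X_2,\mathbf V)$, the error $\epsilon_2$ is $N(0,V_{22})$. Also $\epsilon_1=(V_{12}/V_{22})\epsilon_2+\eta$, where, given $(X_1,X_2,\mathbf V,\epsilon_2)$, the variable $\eta$ has mean zero and variance $V_{11}-V_{12}^2/V_{22}$. We allow $V_{22}=0$, with $0/0=0$.

The distributions of $X_1$, $e$ and $\eta$ are unknown, and $\mathbf V$ may depend on $(X_1,X_2)$ in any way. The case $V_{22}=0$ covers a response error of any shape, provided that (S) and the condition on $\eta$ still hold when this error is counted as part of $e$.

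AB need neither (S) nor a normal $\epsilon_2$. Truncation makes some such assumption necessary. If only the conditional mean of the vertical displacement were restricted, the missing objects could be moved so as to change the slope without changing the data.

Large $Y_2$ means bright, and the completeness limit is placed at zero. Any detections below the limit are discarded, so the selection there need not be known. The data are $n$ independent draws $(Y_{1i},Y_{2i},\mathbf V_i)$ from the population conditioned on $Y_2>0$. We write $P,E$ for the population and $P_*,E_*$ for the sample. The detected fraction $\pi=P(Y_2>0)$ is unknown.

### 2.2 Identification of the Slope

A parameter is *identified* within a class of populations if the distribution of the data determines it. AB warn that weights which depend on the measurements can bias a fit. Under (S) there is an exception: the weight $\exp(\lambda X_2)$ factors into a function of $X_1$ and a function of $e$, so it preserves their independence. If $X_2$ is a log luminosity, this weight is a power of the luminosity.

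For $\lambda\ge0$ put $w=\exp(\lambda Y_2-\lambda^2V_{22}/2)$ and $\tilde Y_k=Y_k-\lambda V_{k2}$, and define

$$\beta(\lambda)=\frac{E_*[w]\,E_*[w(\tilde Y_1\tilde Y_2-V_{12})]-E_*[w\tilde Y_1]\,E_*[w\tilde Y_2]}{E_*[w]\,E_*[w(\tilde Y_1^2-V_{11})]-(E_*[w\tilde Y_1])^2}. \tag{2}$$

This depends only on the distribution of the data. At $\lambda=0$ it is the large-sample limit of BCES.

**Theorem 1.** *Suppose that $E\exp(\lambda X_2)<\infty$ for all $\lambda>0$, that $P(X_2>0)>0$, and that $X_1$ is not almost surely constant on $\{X_2>0\}$. Then $\int_{\lambda_0}^\infty|\beta(\lambda)-\beta|\,d\lambda<\infty$ for some $\lambda_0$. Hence*

$$\beta=\lim_{x\to\infty}\int_x^{x+1}\beta(\lambda)\,d\lambda,$$

*and the slope is identified among such populations.*

A familiar example shows that no fixed exponential rate of decay is enough. Let $e$ be exponential with rate $\lambda$, and let $X_1$ have density proportional to $\exp(-\lambda\beta x)$ on $[-1,0]$. For every $\beta>0$, conditionally on $X_2>0$, the covariate is uniform and the response is an independent exponential variable with rate $\lambda$.

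### 2.3 The Bright-Pair Estimator

For estimation we weight pairs of objects, which allows more freedom than (2). From now on, suppose that $V_{22}\le\tau^2/2$ in the population, for a known $\tau\ge0$. When $V_{22}=0$ we take $\tau=0$.

**Step 1.** Equalize the response errors. If $\tau=0$, put $\xi=0$ and $(Z_1,Z_2,v)=(Y_1,Y_2,V_{11})$. Otherwise draw fresh noise $\xi\sim N(0,\tau^2-V_{22})$ for each object, and put

$$Z_1=Y_1-\frac{V_{12}\,\xi}{\tau^2-V_{22}},\qquad Z_2=Y_2+\xi,\qquad v=V_{11}+\frac{V_{12}^2}{\tau^2-V_{22}}. \tag{3}$$

**Step 2.** For each pair of objects, the second marked by a prime, compute

$$a=(Z_1-Z_1')(Z_2-Z_2'),\qquad b=(Z_1-Z_1')^2-v-v',\qquad S=Z_2+Z_2'. \tag{4}$$

In the untruncated population, every bounded function $W$ satisfies

$$E[aW(S)]=\beta\,E[bW(S)],\qquad E[bW(S)]=E[(X_1-X_1')^2W(S)]. \tag{5}$$

We use a threshold $t>0$, softened over a width $\omega>0$:

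$$W_t(S)=\min\{1,(S-t)_+/\omega\}^4 .$$

Let $\hat N(t)$, $\hat D(t)$ and $\hat Q(t)$ be the averages of $aW_t(S)$, $bW_t(S)$ and $W_t(S)^2$ over all pairs in the sample.

**Step 3.** Choose the threshold. If $\tau=0$, let $\hat F(t)$ be the fraction of the sample with $Z_2>t$. Otherwise, with $\Phi$ the standard normal distribution function, let

$$\hat F(t)=\frac1n\sum_{i=1}^n\Phi\Big(\frac{Z_{2i}-t}{\tau}\Big)+\Phi\Big(\frac{-t}{\sqrt2\,\tau}\Big).$$

Put $\hat s(t)=\hat F(t)+\{\hat Q(t)/n\}^{1/2}+1/n$. Its first term measures the truncation bias and the others measure the sampling error. Let $\hat t$ maximize $\hat D(t)/\hat s(t)$ over a finite set $T$ of thresholds, and set

$$\hat\beta=\hat N(\hat t)/\hat D(\hat t), \tag{6}$$

or $\hat\beta=0$ if $\hat D(\hat t)\le0$.

We call (6) the *bright-pair estimator*. Its *default* version has $\omega=1/\log n$, with $T$ the set of multiples of $\omega$ in $(0,\log n]$. If $\tau=0$ and every pair is given weight one, (6) reduces to the BCES slope, apart from a factor $(n-1)/n$ in the variance correction.

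To describe its accuracy, define

$$D(t)=E[(X_1-X_1')^2W_t(S)],\qquad F(t)=E_*\hat F(t),\qquad Q(t)=E_*\hat Q(t),$$

$$s(t)=F(t)+\{Q(t)/n\}^{1/2}+1/n,\qquad r_n=\min_{t\in T}\,s(t)/D(t).$$

Let $\mathcal G$ denote $(X_1,X_2,\mathbf V,\epsilon_2,\xi)$, and define $R\ge1$ by $R^4=1+Z_2^4+v^2+E(Z_1^4\mid\mathcal G)$.

**Theorem 2.** *Let $K\ge1$ satisfy $E[R^4;R>K]\le1/n$, and let $0<\alpha<1$. Put $\Lambda=CK^2(|T|/\alpha)^{5/2}$, where $C$ is a sufficiently large constant depending only on upper bounds for $|\beta|$ and $1/\pi$. If $\Lambda r_n\le1$, then $|\hat\beta-\beta|\le\Lambda r_n$ with probability at least $1-\alpha$.*

## 3. The Best Possible Accuracy

The *minimax rate* for a class of populations is the smallest order of error that an estimator can guarantee, with high probability, throughout the class. In this section $M\ge1$ is a constant, and every population satisfies

$$|\beta|\le M,\qquad V_{11}\le M,\qquad E(\eta^4\mid X_1,X_2,\mathbf V,\epsilon_2)\le M. \tag{7}$$

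### 3.1 Bounded Response

Let $\mathcal B(d,L,M)$ consist of the populations with $V_{22}=0$ that satisfy (7) and the following conditions:

- $|X_1|\le M$ and $|X_2|\le M$;
- the support of $X_1$ is an interval of length at least $1/M$, on which $X_1$ has a density that is at least $1/M$;
- $P(X_2\ge d)\ge1/M$, and $X_2\le L$ almost surely.

Thus common objects reach a height $d$ above the limit, and rare ones reach at most $L$.

**Theorem 3.** *Let $(k-1)d<L<kd$, where $k\ge2$ is an integer.*

*(a) Fix $\omega\le(kd-L)/(5k)$, and let $T$ be the set of multiples of $\omega$ in $(0,2L]$. For each $\alpha>0$ there is a constant $C$ such that, for large $n$,*

$$\sup_{\mathcal B(d,L,M)}P_*\big(|\hat\beta-\beta|>Cn^{-1/k}\big)\le\alpha .$$

*The default estimator, which does not use $d$, $L$ or $M$, satisfies the same bound with $C$ replaced by a power of $\log n$.*

*(b) If $M\ge M_0(d,L)$, there is a constant $c>0$ such that, for large $n$, every estimator $\tilde\beta$ satisfies*

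$$\sup_{\mathcal B(d,L,M)}P_*\big(|\tilde\beta-\beta|\ge cn^{-1/k}\big)\ge\tfrac14 .$$

*(c) If the sample is not truncated, or if it is truncated but $V_{11}=0$, the rate $n^{-1/2}$ is attainable uniformly over the class.*

The minimax rate therefore passes through $n^{-1/2},n^{-1/3},n^{-1/4},\dots$ as $L/d$ crosses the integers. By part (c), the loss comes from the combination of the two defects.

The steps have a simple explanation. A threshold $t$ draws its signal from pairs of a common object with one above $t-d$, while its bias comes from objects above $t$. If the counts fall to a small fraction $\rho$ of their value over some step of length $d$, the bias there is of order $\rho$. If they never do, at least about $n\rho^{k-2}$ objects remain at the last step, where there is no bias. The sampling error $(n\rho^{k-2})^{-1/2}$ equals $\rho$ when $\rho=n^{-1/k}$. Part (b) shows that no other use of the data does better.

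### 3.2 Unbounded Response

For $d>0$ and $p>1$, let $\mathcal U(d,p,\tau,M)$ consist of the populations with $V_{22}\le\tau^2/2$ that satisfy (7) and

$$E\exp\{(|X_1|+|X_2|)/M\}\le2,\qquad P(X_2>y)\le M\exp(-y^p)\quad(y>0),$$

$$E[(X_1-x)^2;\,X_2\ge d]\ge1/M\quad\text{for all real }x. \tag{8}$$

Condition (8) says that the covariate has some spread among the objects above $d$. No density is required. Put

$$L_n=(\log n)^{1/p}+2\tau(\log n)^{1/2}.$$

**Theorem 4.** *(a) For every $M$ and every $d^-<d$, the default estimator satisfies*

$$\sup_{\mathcal U(d,p,\tau,M)}P_*\big(|\hat\beta-\beta|>n^{-d^-/L_n}\big)\to0 .$$

*(b) Suppose that $\tau=0$ or $p<2$. If $d^+>d$ and $M\ge M_0(d,d^+,p)$, then, for large $n$, every estimator $\tilde\beta$ satisfies*

$$\sup_{\mathcal U(d,p,\tau,M)}P_*\big(|\tilde\beta-\beta|\ge n^{-d^+/L_n}\big)\ge\tfrac14 .$$

In particular, a bound of this form on the tail gives uniform consistency, but it guarantees no power of $n$.

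The populations used for both lower bounds also obey the assumption of AB that, given $\mathbf V$, the errors are independent of the true values. In them the error bar is a decreasing function of brightness, as in source-limited observations.

## 4. Example Applications

Section 3 concerns the worst case in a class. For particular populations the method can do much better.

### 4.1 A Known Bright Cutoff

Suppose that $V_{22}=0$ and that $X_2\le t$ for a known $t$. Use the weight $W=1\{S>t\}$ and omit Step 3. A pair with $S>t$ cannot contain an undetected object, so by (5) the statistic $\hat N-\beta\hat D$ has mean exactly zero.

Assume that $E_*Y_1^4<\infty$ and $E[(X_1-X_1')^2W]>0$. The central limit theorem for $U$-statistics with square-integrable kernels (Hoeffding 1948) then shows that $\sqrt n(\hat\beta-\beta)$ is asymptotically normal with mean zero. Its limiting variance is consistently estimated (Sen 1960) by

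$$\hat\sigma^2=\frac1n\sum_{i=1}^n\Big\{\frac{2}{(n-1)\hat D}\sum_{j\ne i}(a_{ij}-\hat\beta b_{ij})W_{ij}\Big\}^2 .$$

When that variance is positive, $\hat\beta\pm z_{\alpha/2}\hat\sigma/\sqrt n$ is a large-sample confidence interval.

### 4.2 A Normal Population with Correlated Errors

Let $X_1$ and $e$ be nondegenerate normal variables, let $\sigma^2$ be the variance of $X_2$, and assume (7). Then $X_1-X_1'$ is independent of $S$, which has variance $2(\sigma^2+\tau^2)$. Put $\Gamma=3\sigma^2+2\tau^2$, and take $t\in T$ with $P(S>t)=n^{-(\sigma^2+2\tau^2)/\Gamma+o(1)}$. Then $D(t)$ has this order, $Q(t)$ has at most this order, and (A4) gives $F(t)\le n^{-2(\sigma^2+\tau^2)/\Gamma+o(1)}$.

By Theorem 2 with $K=O(\log n)$, the error of the default estimator is at most $n^{-\sigma^2/\Gamma+o(1)}$ with probability tending to one. For $\tau=0$ the exponent is $1/3$. We do not claim that this rate is optimal.

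### 4.3 A Schechter Population

Let $\exp(\beta X_1)$ have a gamma distribution, that is, a Schechter function with an integrable faint end. Let $e$ be bounded, let $V_{22}=0$, and assume (7). Then $F(t)\le C\exp\{-c\exp(t)\}$ and $D(t)\ge\exp\{-C\exp(t/2)\}$. At $t=\log\log n+O(1)$ we can make $F(t)\le1/n$. By Theorem 2, the error of the default estimator is at most $n^{-1/2}\exp\{O(\sqrt{\log n})\}$ with probability tending to one.

## 5. Discussion

Truncation bias in a slope can be removed without a model for the missing objects and without knowing the shape of the covariate errors. The cost is governed by the bright end of the sample. It is small when the counts fall steeply over a distance comparable to the depth of the survey, and large when they decline geometrically over many such distances. In the setting of Theorem 3, a deeper survey adds the same amount to $d$ and $L$. This lowers $L/d$ and can improve the exponent of $n$.

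The lower bounds allow the shape of the covariate error to vary with the error bar. They do not apply when that shape is known or is the same for all objects. We have not determined the optimal rate when $L/d$ is an integer, or when there is a separate response error and the tail is Gaussian or lighter. The intercept is in general not identified, because part of the distribution of $e$ may never be seen. Finally, the constants have not been optimized, and the small-sample behavior of the estimator has not been studied by simulation.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### Proof of Theorem 1

Multiplying the conditional density of $\epsilon_2$ by $\exp(\lambda\epsilon_2-\lambda^2V_{22}/2)$ shifts its mean to $\lambda V_{22}$. Let $f$ be one of

$$1,\quad \tilde Y_1,\quad \tilde Y_2,\quad \tilde Y_1^2-V_{11},\quad \tilde Y_1\tilde Y_2-V_{12}.$$

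By (E), $E(wf\mid X_1,X_2,\mathbf V)$ equals $\exp(\lambda X_2)$ times $1$, $X_1$, $X_2$, $X_1^2$ or $X_1X_2$, respectively. All these variables are integrable, since $E[w\tilde Y_k^2]=E[(X_k^2+V_{kk})\exp(\lambda X_2)]$ is finite by (S), the tail condition and the Cauchy-Schwarz inequality.

On $\{Y_2\le0\}$ we have $w\le\exp(-\lambda^2V_{22}/2)\le1$. Since $V_{k2}^2\le V_{kk}V_{22}$ and $x\exp(-x/2)\le1$, we also have $w\tilde Y_k^2\le2Y_k^2+2V_{kk}$ there. Hence $\pi E_*[wf]=E[wf]+O(1)$, uniformly in $\lambda$.

Put $g_j=E[X_1^j\exp(\lambda\beta X_1)]$, $G=g_0+g_2$ and $h=E\exp(\lambda e)$. Then $|g_1|\le G$, and $Gh\to\infty$ as $\lambda\to\infty$. Let $N_\lambda$ and $D_\lambda$ be $\pi^2$ times the numerator and denominator of (2). By (S),

$$D_\lambda=h^2(g_0g_2-g_1^2)+O(Gh),$$

$$N_\lambda-\beta D_\lambda=\{g_0h+O(1)\}\{g_1h'+O(1)\}-\{g_1h+O(1)\}\{g_0h'+O(1)\}=O\{G(h+|h'|)\}.$$

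Let $\bar e\le\infty$ be the essential supremum of $e$. The event $\{X_2>0\}$ is almost surely contained in $\{\beta X_1>-\bar e\}$. So $X_1$ is nonconstant on $\{\beta X_1\ge u\}$ for some $u>-\bar e$. It follows that $E[(X_1-x)^2;\beta X_1\ge u]\ge c(1+x^2)$ for all $x$, and therefore

$$g_0g_2-g_1^2=\tfrac12E[(X_1-X_1')^2\exp\{\lambda\beta(X_1+X_1')\}]\ge c\,G\exp(\lambda u).$$

Because $P(e+u>0)>0$, the convex function $\phi(\lambda)=h\exp(\lambda u)$ is eventually increasing and grows at least exponentially. For large $\lambda$ we obtain $D_\lambda\ge cGh\phi$. Since $h'/h=\phi'/\phi-u$,

$$|\beta(\lambda)-\beta|\le C\,(1/\phi+\phi'/\phi^2).$$

Both terms are integrable at infinity. ∎

### Proof of Relation (5)

Imagine Step 1 applied to the whole population. Given $(X_1,X_2,\mathbf V)$, the variables $\epsilon_2+\xi$ and $Z_1-X_1-\eta$ are jointly normal with mean zero. The first has variance $\tau^2$, and their covariance is $V_{12}-V_{12}=0$.

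This has two consequences. First, $\epsilon_2+\xi$ is $N(0,\tau^2)$ and is independent of $(X_1,X_2,\mathbf V)$. Thus $Z_2=\beta X_1+e^*$, where $e^*=e+\epsilon_2+\xi$ is independent of $X_1$. Second, given $(X_1,X_2,\mathbf V,Z_2)$, the error $Z_1-X_1$ has mean zero and variance $v$.

Conditioning on these variables for both objects gives the second relation in (5), and also

$$E[(a-\beta b)W(S)]=E[(X_1-X_1')(e^*-e^{*\prime})W(S)].$$

Exchanging $e^*$ and $e^{*\prime}$ preserves the joint distribution and the value of $S$, and changes the sign of the integrand. The expectation is therefore zero. ∎

### Proof of Theorem 2

Let $\mathcal H$ be the event that at least one member of a population pair is undetected. We first show that

$$P(\{S>t\}\cap\mathcal H)\le4F(t). \tag{A1}$$

An undetected object has $Z_2\le\xi$. If $\tau=0$, its partner must have $Z_2'>t$, and (A1) follows. Now let $\tau>0$. Given the measurements, $\xi$ is centered normal with variance at most $\tau^2$, so it exceeds any real $x$ with probability at most $2\Phi(-x/\tau)$. Pairs with one undetected member therefore contribute at most $4E_*\Phi\{(Z_2-t)/\tau\}$. Pairs with two contribute at most $P(\xi+\xi'>t)\le\Phi\{-t/(\sqrt2\tau)\}$. This proves (A1).

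Let $f$ be $a-\beta b$ or $b$. Then $E(f^2\mid\mathcal G,\mathcal G')\le C(R^4+R'^4)$, and $S$ and $\mathcal H$ are determined by $(\mathcal G,\mathcal G')$. Splitting according to whether $R$ and $R'$ exceed $K$, and using (A1), gives

$$\big|E_*[fW_t]-\pi^{-2}E[fW_t]\big|\le C\{K^2F(t)+1/n\},\qquad E_*[f^2W_t^2]\le C\{K^4Q(t)+1/n\}.$$

The variance of the average of a symmetric kernel over all pairs is at most $2/n$ times the second moment of the kernel (Hoeffding 1948). Put $u^2=4|T|/\alpha$. By (5) and Chebyshev's inequality, with probability at least $1-\alpha$ the following hold at every $t\in T$:

$$|\hat N-\beta\hat D|\le CK^2us,\qquad|\hat D-D/\pi^2|\le CK^2us,$$

$$|\hat F-F|\le u(F/n)^{1/2}\le\frac F2+\frac{u^2}{2n},\qquad|\hat Q-Q|\le u(2Q/n)^{1/2}\le\frac Q2+\frac{u^2}{n}.$$

The last two bounds imply $s\le4u^2\hat s$ and $\hat s\le4u^2s$.

At the threshold that attains $r_n$, the condition $\Lambda r_n\le1$ gives $\hat D\ge D/2$. Hence $\hat D(\hat t)/\hat s(\hat t)\ge1/(8u^2r_n)$, and

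$$|\hat\beta-\beta|\le\frac{CK^2u\,s(\hat t)}{\hat D(\hat t)}\le\frac{4CK^2u^3\,\hat s(\hat t)}{\hat D(\hat t)}\le32\,CK^2u^5r_n\le\Lambda r_n .\qquad∎$$

### Proof of Theorem 3(a)

Here $Z_2=X_2$, $\pi\ge1/M$, and $R$ is bounded, so $K$ may be taken constant. Let $d'$ be the largest multiple of $\omega$ not exceeding $d-3\omega$. The choice of $\omega$ gives $kd'-2\omega\ge L$. The thresholds $2d',\dots,kd'$ belong to $T$.

Let $x^*$ be an endpoint of the support of $X_1$ at which $\beta x$ is largest. Put $U=\beta x^*+e$, so that $U\ge X_2$ and $U$ is independent of $X_1$. Define $q(t)=E[W_t(U+U')^2]$. Then

$$Q(t)\le M^2q(t),\qquad P(X_2>t-2\omega)\le Mq(t+d'),\qquad q(2d')\ge M^{-2}. \tag{A2}$$

The first bound holds because $W_t$ is increasing. The second holds because $U>t-2\omega$ and $U'\ge d$ imply $W_{t+d'}(U+U')=1$. The third follows in the same way from the event $U,U'\ge d$.

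We also have

$$D(t)\ge E\big[(X_1-X_1')^2W_t(S);\,|X_1-X_1'|\le\omega/M\big]\ge c\,q(t). \tag{A3}$$

To see this, condition on $U$ and $U'$. Put $z=W_t(U+U')^{1/4}$ and $c_1=\min(1,\omega/4)/M$. If $X_1$ and $X_1'$ are both within $c_1z$ of $x^*$, then $S\ge U+U'-\omega z/2$, so $W_t(S)\ge(z/2)^4$. The integral of $(X_1-X_1')^2$ over this event is at least $(c_1z)^4/(6M^2)$. Since $Ez^8=q(t)$, (A3) holds with $c=c_1^4/(96M^2)$.

Put $\rho=n^{-1/k}$. Let $j$ be the first index in $\{2,\dots,k-1\}$ with $q((j+1)d')\le\rho\,q(jd')$, or $j=k$ if there is none. At $t=jd'$ we have $q(t)\ge M^{-2}\rho^{k-2}$. If $j<k$, then $F(t)\le C\rho\,q(t)$ by (A2). If $j=k$, then $F(t)=0$. Therefore

$$r_n\le C\big[\rho+\{nq(t)\}^{-1/2}+\{nq(t)\}^{-1}\big]\le C\rho,$$

and Theorem 2 applies. For the default estimator, the constant in (A3) is of order $(\log n)^{-4}$ and $|T|\le(\log n)^2$. Only a power of $\log n$ is lost. ∎

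### Proof of Theorem 3(c)

Without truncation, BCES attains $n^{-1/2}$ by Chebyshev's inequality, because the fourth moments are bounded and the variance of $X_1$ is bounded below.

For truncated data with $V_{11}=0$ we use an estimating equation of the Honoré-Powell type. Keep the fixed $\omega$, and the $d'$ and $q$, of the previous proof. Let $\chi$ be a smooth increasing function equal to 0 on $(-\infty,\omega]$ and to 1 on $[2\omega,\infty)$. For a trial slope $\gamma\in[-M,M]$, put $x=X_1-X_1'$, $y=X_2-X_2'-\gamma x$, and

$$\psi_t(\gamma)=xy\,\chi(S-|y|)\,W_t(S)\,1\{|x|\le\omega/M\}.$$

If $\psi_t(\gamma)\ne0$, then $S>|X_2-X_2'|$, so both objects are detected. Thus $E_*\psi_t=\pi^{-2}E\psi_t$. This vanishes at $\gamma=\beta$, by the exchange of residuals.

The derivative $-\psi_t'(\gamma)$ is bounded and Lipschitz in $\gamma$. It equals $x^2W_t(S)1\{|x|\le\omega/M\}$ unless $|x|\le\omega/M$, $S>t$ and $S-|y|<2\omega$. In that case $\max(X_2,X_2')>t-2\omega$. By (A3),

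$$-E\psi_t'(\gamma)\ge c\,q(t)-C\,P(X_2>t-2\omega).$$

Select $t=jd'$ as before, but with $\rho$ a small constant. By (A2), $-E_*\psi_t'(\gamma)\ge c_2>0$ for all $\gamma$, uniformly over the class.

Let $\hat\Psi_t$ be the average of $\psi_t$ over pairs. Choose $\hat t\in\{2d',\dots,kd'\}$ to maximize $\min_\gamma\{-\hat\Psi_t'(\gamma)\}$, and let $\tilde\beta$ minimize $|\hat\Psi_{\hat t}|$ on $[-M,M]$. Chebyshev's inequality on a finite grid of values of $\gamma$, together with the Lipschitz bound, shows that $-\hat\Psi_{\hat t}'\ge c_2/2$ with probability tending to one uniformly. Then $|\tilde\beta-\beta|\le4|\hat\Psi_{\hat t}(\beta)|/c_2$. Each $\hat\Psi_t(\beta)$ has mean zero and variance $O(1/n)$, which completes the proof. ∎

### Proof of Theorem 4(a)

We have $v\le2V_{11}$, so the normal parts of the errors have bounded variances. With (7), this gives $E\exp(cR)\le C$, and we may take $K=C\log n$. Condition (8) at $x=0$ and the Cauchy-Schwarz inequality give $P(X_2\ge d)\ge c$. Hence $\pi\ge c$.

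Let $Z$ be an independent standard normal variable, and put $H(y)=P(X_2+\sqrt2\,\tau Z>y)$. By the proof of (5), $S$ may be represented as $X_2+X_2'+\sqrt2\,\tau Z$. We have

$$F(t)\le CH(t),\qquad D(t)\ge H(t+\omega-d)/M,\qquad Q(t)\le C\,P(S>t). \tag{A4}$$

For the first bound, the sample term in $F$ has mean at most $H(t)/\pi$, and the other term is at most $H(t)/P(X_2\ge0)$. For the second, restrict to $X_2\ge d$ and $X_2'+\sqrt2\tau Z>t+\omega-d$, and apply (8) with $x=X_1'$. The third is immediate. Note also that $H(0)\ge c$, $P(X_2>y)\le2H(y)$ and $H(L_n)\le(M+1)/n$.

Let $d'$ be as before, so that $d'\to d$. Put $H_i=H(id')$, $m=\lceil L_n/d'\rceil$ and $\rho=n^{-1/(m+1)}$. Then $\rho\to0$. For large $n$ there is a first $j\in\{0,\dots,m-1\}$ with $H_{j+1}\le\rho H_j$, since otherwise $H_m>H_0/(n\rho)>(M+1)/n$. For $i\le j$ we have $H_i\le\rho^{i-j}H_j$, and in particular $H_j\ge c\rho^j$.

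Take $t=(j+1)d'$, which belongs to $T$. Partitioning according to the value of $X_2$ gives

$$P(S>t)\le H_j+2\sum_{i=1}^jH_iH_{j-i}+2H_{j+1}\le Cm\,\rho^{-j}H_j^2 .$$

By (A4), $D(t)\ge H_j/M$ and $F(t)\le C\rho H_j$. Since $\rho^{-j}/n\le\rho^2$, we obtain $r_n\le C\sqrt m\,\rho$.

Apply Theorem 2 with $\alpha=1/\log n$. The result follows because $\rho=n^{-(d+o(1))/L_n}$ and every power of $\log n$ is $n^{o(1/L_n)}$. ∎

### Two Populations That Are Hard to Distinguish

Both lower bounds rest on the following construction.

**Lemma.** *Fix $\Delta>0$. Let $k\ge2$ be an integer and $0<r\le1/2$. Put*

$$\ell=(k-1)\Delta,\qquad\rho=r\exp(-\Delta),\qquad\theta=1-\frac{\rho}{4(k-1)} .$$

*There are two populations satisfying (S) and (E), with $V_{22}=0$ and slopes $\beta_0=1$ and $\beta_1=\theta$, that have the following properties. All constants depend only on $\Delta$.*

*(i) In population $i$, $\beta_iX_1=-A$ and $e=J\Delta-B$, with $A,B,J$ independent. The variable $J$ lies in $\{1,\dots,k-1\}$, and $P(J>j)\le r^j$. The variables $A$ and $B$ lie in $(0,\ell]$, with densities within constant factors of $u^{\beta_i-1}\exp(-u)$ and $u^{1-\beta_i}\exp(-u)$.*

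*(ii) $V_{11}$ is a decreasing function of $X_2$, and $\epsilon_1$ is independent of $(X_1,X_2)$ given $V_{11}$. Both $V_{11}$ and the conditional fourth moment of $\epsilon_1$ are bounded by a constant.*

*(iii) The Kullback-Leibler divergence between the two distributions of one observed object is at most $C_1r^k$, where $C_1\ge1$.*

*Proof.*

**Step 1: the true values.** Put $\kappa=1/(4\ell)$, so that $\theta=1-\kappa\Delta\rho\ge7/8$. All functions in this step are defined for $u>0$, and $*$ denotes convolution on the half-line. Let

$$\nu(u)=\kappa\{(1-\Delta/u)_+-\rho\},\qquad\mathcal E_\pm=\delta_0+\sum_{m\ge1}\frac{(\pm\theta\nu)^{*m}}{m!},$$

where $\delta_0$ is the unit mass at zero. Since $|\nu|\le\kappa$, the series is bounded in absolute value by $\kappa\exp(\kappa u)$. Define

$$g_0=h_0=1,\qquad g_1=\frac{u^{\theta-1}}{\Gamma(\theta)}*\mathcal E_-,\qquad h_1=\frac{u^{1-\theta}}{\Gamma(2-\theta)}*\mathcal E_+ .$$

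On $(0,\ell]$, convolution with $\mathcal E_\pm$ changes each of the two power functions by a fraction at most $\kappa\ell\exp(\kappa\ell)/\theta<1/2$. So $g_1$ and $h_1$ are positive there.

In population $i$, give $A$ and $B$ densities proportional to $g_i(u)\exp(-u)$ and $h_i(u)\exp(-u)$ on $(0,\ell]$. Let $P(J=j)$ be proportional to $r^j$. This gives (i), with $X_2=J\Delta-A-B$.

**Step 2: the conditional moments.** For $m=0,1,2$, let $f_{i,m}=\{(-u/\beta_i)^mg_i\}*h_i$, extended by zero to $u\le0$. For $y>0$, the density of $X_2$ multiplied by $E(X_1^m\mid X_2=y)$ equals

$$c_i\exp(y)\sum_{j=1}^{k-1}\rho^jf_{i,m}(j\Delta-y), \tag{A5}$$

where $c_i$ is a normalizing constant. The cutoff at $\ell$ plays no part, because $j\Delta-y<\ell$.

Write hats for Laplace transforms at $\zeta>\kappa$, and put $z=\exp(-\Delta\zeta)-\rho$. We have

$$\hat g_1=\zeta^{-\theta}\exp(-\theta\hat\nu),\qquad\hat h_1=\zeta^{\theta-2}\exp(\theta\hat\nu),\qquad-\hat\nu'=\kappa z\zeta^{-2}.$$

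Thus $\hat g_i\hat h_i=\zeta^{-2}$, so $f_{i,0}(u)=u_+$ in both populations. The observed response therefore has the same density in both, proportional to $\exp(y)f(y)$ on $(0,\ell)$, where $f(y)=\sum_j\rho^j(j\Delta-y)_+$.

Next, $\hat f_{i,m}=\beta_i^{-m}\hat g_i^{(m)}\hat h_i$. With

$$\mu=\frac{\hat g_1'}{\theta\hat g_1}=-\zeta^{-1}+\kappa z\zeta^{-2},$$

this gives $\hat f_{1,1}=\zeta^{-2}\mu$ and $\hat f_{1,2}=\zeta^{-2}(\mu^2+\mu'/\theta)$. In the other population, $\hat f_{0,1}=-\zeta^{-3}$ and $\hat f_{0,2}=2\zeta^{-4}$. Since $z'=-\Delta(z+\rho)$ and $\theta=1-\kappa\Delta\rho$,

$$\mu'=\theta\zeta^{-2}-\kappa z(\Delta\zeta^{-2}+2\zeta^{-3}).$$

The choice of $\theta$ thus makes both differences divisible by $z$:

$$\hat f_{1,1}-\hat f_{0,1}=z\,\kappa\zeta^{-4},\qquad\hat f_{1,2}-\hat f_{0,2}=z\Big\{-\frac{\kappa\Delta}{\theta}\zeta^{-4}-\frac{2\kappa(1+\theta)}{\theta}\zeta^{-5}+\kappa^2z\zeta^{-6}\Big\}.$$

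Inverting the transforms gives $f_{1,m}(u)-f_{0,m}(u)=\varphi_m(u-\Delta)-\rho\varphi_m(u)$ for $m=1,2$, where

$$\varphi_1(u)=\frac{\kappa u_+^3}{6},\qquad\varphi_2(u)=-\frac{\kappa\Delta u_+^3}{6\theta}-\frac{\kappa(1+\theta)u_+^4}{12\theta}+\frac{\kappa^2\{(u-\Delta)_+^5-\rho u_+^5\}}{120}.$$

Because $\kappa\Delta\le\kappa\ell=1/4$, we have $|\varphi_m(u)|\le u^{m+1}$ on $[0,\ell]$.

The difference between the two sums in (A5) now telescopes to $\rho\varphi_m(-y)-\rho^k\varphi_m(\ell-y)$. The first term vanishes for $y>0$. Hence the $m$th conditional moments of $X_1$ given $X_2=y$ differ between the populations by

$$\delta_m(y)=-\rho^k\varphi_m(\ell-y)/f(y),\qquad m=1,2.$$

Use $f(y)\ge\rho^{k-1}(\ell-y)$ in the numerator below, and $f(y)\ge\rho(\Delta-y)_+$ in the denominator:

$$E_*\delta_m(X_2)^2=\frac{\int_0^\ell\delta_m^2\,f\exp(y)\,dy}{\int_0^\ell f\exp(y)\,dy}\le\frac{\rho^{k+1}\exp(\ell)\int_0^\infty u^{2m+1}\exp(-u)\,du}{\rho\exp(\Delta)\int_0^\Delta u\exp(-u)\,du}\le Cr^k. \tag{A6}$$

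Given $X_2=y\in(0,\ell)$, the sum $A+B$ takes values $u_0+j\Delta$, $j=0,1,\dots$, where $0<u_0\le\Delta$. Their probabilities are proportional to $\rho^j(u_0+j\Delta)$. The conditional fourth moment of $A+B$ is therefore at most $\Delta^4\{1+\sum_{j\ge1}\rho^{j-1}(j+1)^5\}\le C$. So $E(X_1^4\mid X_2=y)\le C$ in both populations.

**Step 3: the measurement errors.** For $0<y<\ell$, let $m_i(y)$ and $\sigma_i^2(y)$ be the conditional mean and variance of $X_1$ in population $i$. Let $\Pi_i(y)$ be the conditional distribution of $X_1-m_i(y)$. Choose a bounded, strictly decreasing function $v$ on the real line that exceeds $1+\sup_{i,y}\sigma_i^2(y)$, and put $V_{11}=v(X_2)$ in both populations.

In population $i$, given $X_1$ and $X_2=y>0$, let $\epsilon_1$ have distribution

$$\Pi_{1-i}(y)*N\big(0,\;v(y)-\sigma_{1-i}^2(y)\big).$$

For $y\le0$, let it be $N(0,v(y))$. This error has conditional mean zero and variance $V_{11}$. Its distribution depends only on $y$, which $V_{11}$ determines. Together with the bound on fourth moments, this proves (ii).

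Given $Y_2=y$, the distribution of $Y_1$ in population $i$ is

$$\Pi_0(y)*\Pi_1(y)*N\big(m_i(y),\;v(y)-\sigma_{1-i}^2(y)\big).$$

The first two factors are common to the populations, and convolution cannot increase the divergence. The normal factors have variances at least one, so their divergence is at most

$$\tfrac12\{(m_0-m_1)^2+(\sigma_0^2-\sigma_1^2)^2\}\le C\{\delta_1(y)^2+\delta_2(y)^2\}.$$

The observed pair $(Y_2,V_{11})$ has the same distribution in both populations. Averaging over $y$ and using (A6) gives (iii). ∎

### Proof of Theorems 3(b) and 4(b)

Take $r=(2C_1n)^{-1/k}$. In both applications below, $r\le1/2$ for large $n$. The divergence between the two samples is then at most $1/2$, so their total variation distance is at most $1/2$ by Pinsker's inequality. By Le Cam's two-point argument (Tsybakov 2009, Chapter 2), every estimator has, in one of the two populations, an error of at least

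$$\frac{1-\theta}{2}\ge\frac ck\,n^{-1/k} \tag{A7}$$

with probability at least $1/4$. It remains to check that the populations belong to the classes. Condition (7) follows from (ii).

For Theorem 3(b), take $\Delta=L/(k-1)$, which exceeds $d$. By (i), the true values are bounded and $X_2\le L$. The density of $X_1$ is bounded below on its support $[-L/\beta_i,0]$. Also $P(X_2\ge d)\ge P(A+B\le\Delta-d)\ge c$. Both populations therefore lie in $\mathcal B(d,L,M)$ for large $M$, and (A7) is the required bound.

For Theorem 4(b), fix $\Delta\in(d,d^+)$. Put $L=(\log n)^{1/p}$ and $k=\lfloor L/\Delta\rfloor-2$. By (i), the exponential moment condition holds for large $M$, uniformly in $n$. Condition (8) follows by restricting to $A,B\le\min\{\Delta,(\Delta-d)/2\}$, where the density of $A$ is bounded below.

The tail condition holds for $y<\Delta$ if $M\ge\exp(\Delta^p)$, and it is trivial for $y\ge(k-1)\Delta$. For $j\Delta\le y<(j+1)\Delta$ with $1\le j\le k-2$, we have $P(X_2>y)\le r^j\le\exp(-jL^p/k)$. So it is enough to show that

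$$\{(j+1)\Delta\}^p\le jL^p/k .$$

The left side is convex in $j$ and the right side is linear, so only the endpoints need checking. At $j=1$ the inequality holds for large $n$, because $L^p/k\to\infty$. At $j=k-2$ it holds because $\Delta\le L/(k+2)$ and $(k-1)/(k+2)\le(k-2)/k$ for $k\ge4$.

Thus both populations lie in $\mathcal U(d,p,\tau,M)$. The right side of (A7) is $n^{-(\Delta+o(1))/L}$, and $L_n/L\to1$ when $\tau=0$ or $p<2$. Since $\Delta<d^+$, the proof is complete. ∎
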